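# The Minimax Regret of Differentially Private Online Learning with Strongly Convex Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online convex programming with Lipschitz, strongly convex and possibly non-smooth costs under $(\epsilon,\delta)$-differential privacy. For $T$ rounds in dimension $d$, Jain, Kothari and Thakurta obtained regret $\tilde O(\sqrt{dT})$ and asked whether it is optimal. Smith and Thakurta reduced the dependence on $T$ to a power of $\ln T$. We determine the minimax regret up to absolute constants, jointly in $T$, $d$, $\epsilon\le1$ and $0\le\delta\le\epsilon^2/(3d)$, for both oblivious and adaptive adversaries.

Let $\nu=\sqrt{d\min\{d,\ln(1/\delta)\}}/\epsilon$. Against an adaptive adversary the minimax regret is $\Theta(\nu\ln(1+T/\nu))$. Against an oblivious adversary and for large $T$, it is $\Theta(\ln T+\nu)$ when $\delta\ge e^{-d}$, but $\Theta(\ln T+d\ln(1+d)/\epsilon)$ when $\delta=0$. Pure privacy therefore forces an extra logarithm of the dimension. We also determine the whole transition between these two cases.

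## 1 Introduction

Consider a recommendation service that revises its model after every interaction. Each revision is visible through later recommendations, so one person's record can influence a long sequence of public outputs. The service needs to hide that influence and still predict nearly as well as the best fixed model.

Jain, Kothari and Thakurta [JKT12] formalized this task as differentially private online convex programming (OCP). Their main theorem privatizes stable online algorithms by perturbing every iterate. It gives regret $\tilde O(\sqrt{dT})$ for Lipschitz, strongly convex costs. Without privacy, the same costs admit regret $O(\ln T)$ [HAK07].

In this paper, we find the exact order of the private regret for this class. The answer is easiest to describe through the epochs in which the number of observed costs doubles. An adaptive adversary can extract regret of order $\nu$ in every epoch after time $\nu$. An oblivious adversary can do so only for a limited number of epochs. That number grows from a constant to about $\ln d$ as $\delta$ decreases to zero.

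### 1.1 Related Work

The best earlier bound we know for this class is due to Smith and Thakurta [ST13]. They combine follow-the-approximate-leader with tree-based sums [DNPR10, CSS11] and obtain regret $O(d\ln^{2.5}T/\epsilon)$ under pure privacy. With Gaussian noise, the method gives $\sqrt d\,\mathrm{polylog}(T/\delta)/\epsilon$.

Most later work drops strong convexity. The cost of privacy is additive for oblivious linear costs [AS17]. For convex costs, known bounds include $\tilde O(d^{1/4}\sqrt{T/\epsilon})$ [K+21] and, following [AFKT23, AKST23], $\tilde O(\sqrt T+\sqrt d\,T^{1/3}/\epsilon^{2/3})$ [AKLT24]. Recently, Asi et al. [A+26] obtained $\tilde O(d^2\sqrt T+d^5/\epsilon)$ under pure privacy. Adaptive and oblivious adversaries were separated for private experts in [AFKT23].

We borrow several ideas.

- Section 3.1 uses private mini-batch gradient descent [SCS13].
- Section 3.2 combines implicit updates [KB10, JKT12], amplification by iteration [FMTT18], and the Wasserstein analysis of Langevin steps [DMM19]. Its invariant is an analogue of Nesterov's estimate sequences.
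- Section 3.3 takes from [A+26] the plan of tracking a small random pool, refreshing it by a sparse vector test, and paying for coarser scales with accumulated gains. It also uses Gibbs distributions as in [AKST23] and localization as in [BST14].
- The lower bounds build on fingerprinting [BUV14, SU16], packing [HT10], and the quadratic games of [TW00, ABRT08].

### 1.2 Our Contributions

The table shows two special cases of Theorem 1. The Lipschitz and strong convexity parameters are one, and $T\ge d^2/\epsilon$.

| | Earlier upper bound | Oblivious, tight | Adaptive, tight |
|---|---|---|---|
| $\delta=0$ | $\frac d\epsilon\ln^{2.5}T$ | $\ln T+\frac d\epsilon\ln(1+d)$ | $\frac d\epsilon\ln(1+\frac{\epsilon T}d)$ |
| $\delta\ge e^{-d}$ | $\frac{\sqrt d}\epsilon\mathrm{polylog}\frac T\delta$ | $\ln T+\nu$ | $\nu\ln(1+\frac T\nu)$ |

1. We prove matching upper and lower bounds with no logarithmic gap in any parameter. No smoothness is assumed.
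2. We show that pure privacy forces regret $\Omega(d\ln d/\epsilon)$ on fixed cost sequences, and we determine how the factor $\ln d$ disappears as $\delta$ grows.
3. We show that against adaptive adversaries the cost of privacy must grow with the horizon, already in dimension one.
4. Against oblivious adversaries, our algorithms attain the optimal non-private coefficient of $\ln T$.

## 2 Preliminaries

### 2.1 Online Convex Programming

Let $\mathcal C\subset\mathbb R^d$ be compact and convex. In round $t$ the learner plays $x_t\in\mathcal C$ and then receives an $L$-Lipschitz cost $f_t:\mathcal C\to\mathbb R$. The cost is $\alpha$-strongly convex, meaning that $f_t-\frac\alpha2\|\cdot\|^2$ is convex. The regret is
$$\mathcal R(T)=\sum_{t=1}^Tf_t(x_t)-\min_{u\in\mathcal C}\sum_{t=1}^Tf_t(u).$$

An *adaptive adversary* is a sequence of maps $\phi_t:(x_1,\dots,x_t)\mapsto f_t$. It sees the current point, as in the game described in [JKT12]. An adversary is *oblivious* if all its maps are constant.

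### 2.2 Differential Privacy

**Definition 1.** Two adversaries are neighbors if their maps differ in one round. An algorithm is $(\epsilon,\delta)$-private for a class of adversaries if, for all neighbors $\phi,\phi'$ in the class and all events $S$,
$$\Pr\nolimits_\phi[(x_1,\dots,x_T)\in S]\le e^\epsilon\Pr\nolimits_{\phi'}[(x_1,\dots,x_T)\in S]+\delta.$$

For oblivious adversaries this is the definition of [JKT12]. For adaptive ones it is the fixed-round version of the notion in [JRSS23].

For each class, take the smallest worst-case expected regret among algorithms private for that class, and then the supremum over $\mathcal C$. We denote the results by $\mathcal R^*_{\rm obl}\le\mathcal R^*_{\rm ad}$.

We use composition, post-processing, and the following standard facts [DR14, BS16, DNPR10, CSS11].

- **(P1)** Changing $k$ rounds gives privacy parameters $(k\epsilon,\ \delta\sum_{i=0}^{k-1}e^{i\epsilon})$.
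- **(P2)** Noise with density proportional to $e^{-\epsilon\|\xi\|/\Delta}$ makes a vector of $L_2$-sensitivity $\Delta$ $(\epsilon,0)$-private. Its norm is a sum of $d$ independent exponentials of mean $\Delta/\epsilon$.
- **(P3)** A mechanism is $\rho$-zCDP if, for neighbors, its Rényi divergence of each order $\lambda>1$ is at most $\lambda\rho$. Noise $\mathcal N(0,s^2I)$ gives $\rho=\Delta^2/(2s^2)$, and these parameters add under adaptive composition. If $\epsilon\le1\le\ln(1/\delta)$, then $\rho\le\epsilon^2/(9\ln(1/\delta))$ implies $(\epsilon,\delta)$-privacy.
- **(P4)** The sparse vector test adds $\mathrm{Lap}(s)$ to a threshold and fresh $\mathrm{Lap}(2s)$ noise to each query, and stops at the first crossing. For queries of sensitivity $\Delta$ it is $(2\Delta/s,0)$-private.
- **(P5)** For a stream of $J$ vectors, the tree mechanism adds independent $\mathrm{Lap}(s)$ noise to each coordinate of each dyadic sum. It is $(O(\Delta\ln(2J)/s),0)$-private when one vector changes by $\Delta$ in $L_1$. Each coordinate of a prefix sum involves $O(\ln(2J))$ noise variables.

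### 2.3 Notation

Norms are Euclidean, $\Pi$ is projection onto $\mathcal C$, and $c,C$ denote positive absolute constants. Write $F_t=\sum_{s\le t}f_s$, with minimizer $u_t$ and minimum $F_t^*$. *Time $t$* is the moment after $f_t$ is revealed.

Replacing $f(x)$ by $\frac\alpha{L^2}f(\frac L\alpha x)$ reduces the problem to $L=\alpha=1$, which we assume in the upper bounds. Each cost then has a subgradient of norm at most one at every point. Strong monotonicity of subgradients gives $\operatorname{diam}\mathcal C\le2$, so each cost varies by at most $2$. We translate so that $0\in\mathcal C$.

We often use the following *stability* fact. If two $\lambda$-strongly convex functions differ by an $\ell$-Lipschitz function, their minimizers are within $\ell/\lambda$. This follows by adding the two quadratic growth inequalities.

## 3 Differentially Private Online Convex Programming

**Theorem 1 (Minimax Regret).** Let $T,d\ge1$, $0<\epsilon\le1$ and $0\le\delta\le\epsilon^2/(3d)$. With $\ln(1/0)=\infty$, put
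$$\nu=\frac{\sqrt{d\min\{d,\ln(1/\delta)\}}}{\epsilon},\qquad \Gamma=\min\Big\{d,\ \max\Big\{1,\frac{\ln(1/\delta)}d\Big\}\Big\}.$$
Then, with absolute implied constants,
$$\mathcal R^*_{\rm obl}=\Theta\Big(\frac{L^2}\alpha\Big[\ln(1+T)+\nu\ln\big(1+\min\{T/\nu,\Gamma\}\big)\Big]\Big),$$
$$\mathcal R^*_{\rm ad}=\Theta\Big(\frac{L^2}\alpha\,\nu\ln(1+T/\nu)\Big).$$
In the oblivious upper bound, the first term can be taken to be $\frac{L^2}{2\alpha}\ln T$, and the coefficient $\frac12$ is optimal.

This section proves the upper bounds. Our framework runs batched gradient descent until a time $N_0$. It then runs a separate procedure on each epoch $(N,2N]$, for $N=N_0,2N_0,4N_0,\dots$. An epoch procedure may read all past costs, and its privacy guarantee covers all of them.

**Definition 2 (Overhead).** An epoch procedure has overhead $E$ if, for every fixed cost sequence and every $b\in(N,2N]$,
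$$\mathbb E\sum_{t=N+1}^bf_t(x_t)\le F_b^*-F_N^*+\sum_{t=N}^{b-1}\frac1{2t}+E.\tag{1}$$

These inequalities telescope across epochs. We will make both the overheads and the privacy costs summable.

Both epoch procedures use batches $(t,t']$ of length $B=\lceil\beta\rceil$ for some $\beta>0$, with the last batch possibly shorter. Treating $B=1$ and $B>1$ separately gives
$$\sum_{\text{batches in }(N,b]}\frac{(t'-t)^2}{2t}\le\sum_{t=N}^{b-1}\frac1{2t}+\beta.\tag{2}$$

### 3.1 Private Batched Gradient Descent

> **Algorithm 1 (PBGD).** Let $B=\lceil\nu\rceil$ and $y_1=0$. For $j=1,2,\dots$:
>
> 1. Play $y_j$ for $B$ rounds. Let $g_j$ be the average of subgradients of these costs at $y_j$, each of norm at most one.
> 2. Draw $\xi_j$ calibrated to sensitivity $2/B$. Use (P2) if $\ln(1/\delta)\ge d$, and (P3) otherwise.
> 3. Set $y_{j+1}=\Pi\big(y_j-\frac2j(g_j+\xi_j)\big)$.

**Theorem 2 (PBGD Privacy and Regret).** Against adaptive adversaries, PBGD is $(\epsilon,\delta)$-private and has expected regret $O(\nu\ln(1+T/\nu))$.

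*Proof.* For neighboring adversaries, the conditional laws of $y_{j+1}$ given $y_1,\dots,y_j$ agree in all batches but one. In that batch $g_j$ changes by at most $2/B$. This proves privacy.

The choice of $B$ gives $\mathbb E\|\xi_j\|^2=O(1)$. Let $\bar f_j$ be the average cost in batch $j$, and let $z_j=y_j+2\xi_j$. For every $u\in\mathcal C$, strong convexity gives
$$\bar f_j(y_j)-\bar f_j(u)\le\Big[\langle g_j+\xi_j,y_j-u\rangle-\tfrac14\|y_j-u\|^2\Big]+\Big[\|\xi_j\|^2-\tfrac14\|u-z_j\|^2\Big].$$
The first bracket is at most $\frac{j-1}4\|y_j-u\|^2-\frac j4\|y_{j+1}-u\|^2+\frac1j\|g_j+\xi_j\|^2$, and the distance terms telescope.

For the second bracket, let $\bar z_j$ be the mean of $z_1,\dots,z_j$. Then
$$\min_{u\in\mathbb R^d}\sum_j\|u-z_j\|^2=\sum_{j\ge2}(1-\tfrac1j)\|z_j-\bar z_{j-1}\|^2.$$
Since $\xi_j$ is fresh and centered, $\mathbb E\|z_j-\bar z_{j-1}\|^2\ge4\mathbb E\|\xi_j\|^2$. So the second brackets contribute at most $\sum_j\mathbb E\|\xi_j\|^2/j$ in expectation, even when $u$ is chosen in hindsight.

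Thus $J$ complete batches have expected regret $O(B\ln(1+J))$. The remaining rounds add at most $2\min\{B,T\}$. ∎

### 3.2 Implicit Gradient Descent with Replay

PBGD pays for its noise in every epoch. To avoid this, we follow each implicit update by Langevin steps on the sum of all past costs. The noise then raises the entropy of the iterate, which our analysis counts as progress.

We first extend the costs to $\mathbb R^d$:
$$g_t(x)=\min_{y\in\mathcal C}\big\{f_t(y)-\tfrac12\|y\|^2+3\|x-y\|\big\}+\tfrac12\|x\|^2,\qquad G_t=\sum_{s\le t}g_s.$$
The function $f_t-\frac12\|\cdot\|^2$ is convex and $3$-Lipschitz on $\mathcal C$. Hence $g_t-\frac12\|\cdot\|^2$ is convex and $3$-Lipschitz on $\mathbb R^d$, and $g_t=f_t$ on $\mathcal C$. Projection decreases distances to points of $\mathcal C$, including $0$, so $g_t(x)\ge f_t(\Pi x)$. In particular, $u_t$ minimizes $G_t$.

> **Algorithm 2 (RIGD), on an epoch $(N,2N]$.**
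>
> **Parameters:** $\rho>0$ such that $n=\sqrt{d/\rho}\le N$. Set
> $$q=(N/n)^{1/5},\quad \theta=n/q,\quad B=\lceil\theta\rceil,\quad \Lambda=\frac1{Nq^3},\quad m=\lceil2q^9\rceil,\quad h=\Lambda/m.$$
> Draw $y\sim\mathcal N(u_N,\frac\theta{Nd}I)$. For each batch $(t,t']$:
>
> 1. Play $\Pi y$ throughout the batch.
> 2. **Implicit update:** set $y\leftarrow\arg\min_u\{(G_{t'}-G_t)(u)+\frac t2\|u-y\|^2\}$.
> 3. **Replay:** with $\sigma^2=2h\theta/(1+ht')$, repeat $m$ times
> $$y\leftarrow\arg\min_u\Big\{G_{t'}(u)+\frac1{2h}\|u-y\|^2\Big\}+\mathcal N\Big(0,\frac{\sigma^2}dI\Big).$$

All minimizations are over $\mathbb R^d$. Note that $\theta=Nq^{-6}$ and that there are $J\le2q^6$ batches. Also $ht'\le1$, so $h\theta\le\sigma^2\le q^{-18}$.

**Theorem 3 (RIGD Privacy).** RIGD is $(110\rho/q)$-zCDP.

*Proof.* We show this for the sequence of states at the starts of batches. By stability, $u_N$ has sensitivity $2/N$. The first state therefore costs $2d/(N\theta)=2\rho/q^4$.

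Now run one batch on two neighboring inputs from the same state. After the implicit update, the states $y_0,y_0'$ are within $D$, where $D=6/N$ if this batch contains the changed cost and $D=0$ otherwise. The two proximal maps $P,P'$ used in replay are non-expansive. By stability they differ pointwise by at most $6h$.

We use the shifting argument of [FMTT18]. Let
$$y_i=P(y_{i-1})+\xi_i,\qquad y_i'=P'(y'_{i-1})+\xi_i+w_i,$$
where $\xi_i$ is the Gaussian noise and $w_i$ is $P(y_{i-1})-P'(y'_{i-1})$ truncated to norm $D/m+6h$. By induction $\|y_i-y_i'\|\le D(1-i/m)$, so $y_m=y_m'$.

Each $w_i$ is determined by the earlier shifted noises $\xi_l+w_l$. Hence the two output laws are images, under one map, of a Gaussian sequence with and without adaptively chosen shifts. By (P3) the batch costs at most
$$\frac{md(D/m+6h)^2}{2\sigma^2}\le\frac{d(D+6\Lambda)^2}{2\Lambda\theta}.$$
The sum over batches is at most
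$$\frac{18d}{\Lambda\theta}\big[(1/N+\Lambda)^2+J\Lambda^2\big]\le\frac{108\,dq^3}{N\theta}=\frac{108\rho}q.\qquad∎$$

For the regret, let $W$ be the $2$-Wasserstein distance. For a density $\omega$, put
$$H(\omega)=\frac1d\int\omega\ln\omega+\frac12\ln\frac{2\pi e}d,\qquad \mathcal F_t(\omega)=\int G_t\,d\omega+\theta H(\omega).$$
Thus $H(\mathcal N(u,r^2I/d))=\ln(1/r)$. All laws below have finite second moments, and $\omega$ ranges over those with finite entropy. We need two published inequalities:
$$W^2(\omega,\mathcal N(u,s^2I))\le2s^2\,\mathrm{KL}(\omega\,\|\,\mathcal N(u,s^2I)),\tag{3}$$
$$W^2(\omega,\bar\mu)\le W^2(\omega,\mu)+\sigma^2\big(H(\omega)-H(\bar\mu)\big),\quad\text{where }\bar\mu=\mu*\mathcal N(0,\sigma^2I/d).\tag{4}$$
The first is Talagrand's inequality [Tal96], and the second is [DMM19, Lemma 5].

Say that a law $\mu$ *certifies* a number $v$ at time $t$ if
$$\mathcal F_t(\omega)\ge v+\tfrac t2W^2(\omega,\mu)\quad\text{for all }\omega.\tag{5}$$

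**Lemma 1.** Fix the cost sequence.

(a) The initial law of $y$ certifies $F_N^*$ at time $N$.

(b) If the law of $y$ certifies $v$ at time $t$, then after the implicit update it certifies $v+\mathbb E\sum_{t<s\le t'}f_s(x_s)-\frac{(t'-t)^2}{2t}$ at time $t'$.

(c) One replay step at time $t$ lowers the certified value by at most $4ht^2\sigma$.

*Proof.* (a) For the initial law $\mu$, direct calculation gives
$$\frac N2\int\|u-u_N\|^2d\omega+\theta H(\omega)=\frac\theta d\mathrm{KL}(\omega\|\mu)+\frac\theta2\Big(1+\ln\frac N\theta\Big).$$
Now use $G_N(u)\ge F_N^*+\frac N2\|u-u_N\|^2$, the bound $\theta\le N$, and (3).

(b) The objective of the update is $t'$-strongly convex. Since $g_s(u)\ge f_s(\Pi y)-\|u-y\|$, its minimum is at least $\sum_sf_s(\Pi y)-\frac{(t'-t)^2}{2t}$. If $y^+$ is the new state, then for all $u$,
$$(G_{t'}-G_t)(u)+\tfrac t2\|u-y\|^2\ge\sum_{t<s\le t'}f_s(\Pi y)-\frac{(t'-t)^2}{2t}+\tfrac{t'}2\|u-y^+\|^2.$$
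Integrate over an optimal coupling of $\omega$ and the law of $y$, and add (5).

(c) Let $\mu$, $\mu'$ and $\mu''$ be the laws before the step, after the proximal map, and after the noise. If $y'$ is the proximal image of $y$, strong convexity gives
$$(1+ht)\|u-y'\|^2\le\|u-y\|^2+2h\big(G_t(u)-G_t(y')\big).$$
Integrate this over an optimal coupling of $\omega$ and $\mu$. Add $(1+ht)$ times (4), applied to $\mu'$. Since $\int G_t\,d\mu''-\int G_t\,d\mu'\le3t\sigma+t\sigma^2/2\le4t\sigma$, we obtain
$$(1+ht)W^2(\omega,\mu'')\le W^2(\omega,\mu)+2h\big(\mathcal F_t(\omega)-\mathcal F_t(\mu'')+4t\sigma\big).$$

We now use (5) twice. Applied to $\omega$, it bounds $W^2(\omega,\mu)$. Applied to $\mu''$, which has finite entropy, it gives $\mathcal F_t(\mu'')\ge v$. Therefore
$$(1+ht)\,\tfrac t2W^2(\omega,\mu'')\le(1+ht)\big(\mathcal F_t(\omega)-v\big)+4ht^2\sigma.$$
Divide by $1+ht$. ∎

**Theorem 4 (RIGD Regret).** RIGD has overhead $O(n(1+\ln q)/q)$.

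*Proof.* Apply Lemma 1 up to time $b$, cutting the last batch at $b$ in the analysis. The replay steps lose at most $Jm\cdot16hN^2q^{-9}\le32\theta$ in total. By (2) and (5), for every $\omega$,
$$F_N^*+\mathbb E\sum_{t=N+1}^bf_t(x_t)-\sum_{t=N}^{b-1}\frac1{2t}-33\theta\le\mathcal F_b(\omega).$$
Take $\omega=\mathcal N(u_b,r^2I/d)$ with $r=q^{-6}$. Then
$$\mathcal F_b(\omega)\le F_b^*+4br+\theta\ln(1/r)\le F_b^*+8\theta+6\theta\ln q.\qquad∎$$

### 3.3 Pooled Gibbs Sampling for Pure Privacy

Replay reads each cost many times, which is too expensive when $\delta=0$. Our second procedure instead draws its points from a small pool, and renews the pool only when it no longer covers the current Gibbs distribution. We will see that each renewal yields a gain for gradient descent with a large step size. These gains pay for raising the temperature, which in turn limits the number of renewals.

By passing to the affine hull, assume that $\mathcal C$ has non-empty interior. An epoch is divided into stages, a stage into phases, and a phase into batches.

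> **Algorithm 3 (PGS), on an epoch $(N,2N]$.**
>
> **Parameters:** $q=(\epsilon N)^{1/60}\ge C_0d$, for a large absolute constant $C_0$. Set
> $$B=\Big\lceil\frac1{\epsilon q}\Big\rceil,\quad p=q^{-7},\quad K=\lceil5q^9\rceil,\quad n=\lceil q\rceil,\quad \kappa=\frac1{d+1},\quad \eta=\frac2{\kappa N}.$$
>
> 1. **Stage.** The temperature $\theta$ is $1/(\epsilon q^3)$ in the first stage and doubles in each later one. At the starting time $t$, release an anchor $a=\Pi(u_t+\xi)$, using (P2) with sensitivity $2/N$ and budget $\epsilon/q^2$. Put
> $$r=q^{10}\sqrt{\theta/N},\qquad \mathcal C'=\{x\in\mathcal C:\|x-a\|\le r\}.$$
> During the stage, $\mu_t\propto e^{-F_t/\theta}$ denotes the Gibbs density on $\mathcal C'$. The stage lasts $K$ phases. If $\lfloor q\rfloor$ stages finish, play $0$ for the rest of the epoch.
>
> 2. **Phase.** At its starting time $\tau$, draw $y,v_1,\dots,v_{2n}$ independently from $\omega\propto e^{-(1-\kappa)F_\tau/\theta}$ on $\mathcal C'$. Using (P5) with scale $1/q$, maintain estimates $\hat s_t(i)$ of
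> $$s_t(v_i)=-\frac1\theta\Big[\kappa\big(F_\tau(v_i)-F_\tau(a)\big)+\sum_{\tau<j\le t}\big(f_j(v_i)-f_j(a)\big)\Big].$$
> The stream consists of the first term, followed by one item per batch.
>
> 3. **Batch $(t,t']$.** Let $M=\max_{i>n}\hat s_t(i)$. Accept each $v_i$ with $i\le n$ independently with probability $\min\{1,e^{\hat s_t(i)-M-8}\}$. Let $v$ be the first accepted point, or $a$ if there is none. Play $(1-p)v+py$.
>
> 4. **Update.** Set $y\leftarrow\Pi(y-\eta(g+\xi))$. Here $g$ is the sum of the batch's subgradients at $y$, and $\xi$ follows (P2) with sensitivity $2$ and budget $\epsilon/q$.
>
> 5. **Test.** Submit $D_{t'}=\max_{\mathcal C'}\ln(\mu_{t'}/\omega)$ to the phase's test (P4), which has threshold $4$ and scale $1/q$. The phase ends when the test stops.

**Theorem 5 (PGS Privacy).** PGS is $(3\epsilon/q,0)$-private.

*Proof.* In every stage, $\Delta:=r/\theta\le\epsilon q^{-18}$. After subtracting values at the anchor, changing one cost changes $F_t$ by at most $2r$ on $\mathcal C'$. So $\ln\mu_t$ and $\ln\omega$ change by at most $4\Delta$, and $D_t$ changes by at most $8\Delta$.

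Call the anchors and phase endpoints the *skeleton*. It depends only on the costs, the anchor noise and the test noise. We may therefore compose the mechanisms in this order: skeleton, samples, trees, gradient updates.

There are $O(q^{10})$ phases. In each, the test costs $16q\Delta$, the samples cost $4(2n+1)\Delta$, and the tree costs $O(q^2\Delta\ln q)$, since there are at most $2q^{61}$ batches. The total is at most $\epsilon/q$ for large $C_0$. The anchors cost at most $\epsilon/q$. So do the gradient updates, because each cost enters at most one of them. ∎

We need two facts about Gibbs distributions. First, let $F$ be convex on $\mathcal C'$ with minimum zero, and let $Z(\beta)$ be the average of $e^{-\beta F}$ over $\mathcal C'$. Shrinking $\mathcal C'$ toward the minimizer gives
$$Z(\beta)\ge s^dZ(s\beta)\qquad(0<s\le1).\tag{6}$$
Differentiating at $s=1$ shows that the Gibbs mean of $F$ is at most $d/\beta$.

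Second, suppose $\mu\propto e^{-V}$ on a convex body, where $V$ is $\lambda$-strongly convex. Then every $\ell$-Lipschitz $g$ satisfies
$$\ln\mathbb E_\mu e^{g-\mathbb E_\mu g}\le\ell^2/(2\lambda).\tag{7}$$
This is the standard concentration inequality for strongly log-concave measures [BL00].

**Theorem 6 (PGS Regret).** PGS has overhead $O(1/(\epsilon q))$.

*Proof.* The quantity $\sum_{t=N+1}^bf_t(x_t)-(F_b^*-F_N^*)$ never exceeds $2N$. Events of probability $q^{-61}$ therefore contribute only $2/(\epsilon q)$. For large $C_0$, outside such an event:

- each anchor is within $r/2$ of the minimizer it perturbs;
- each test that stops has $D_t\ge3$, and each test that continues has $D_t\le5$.

Fix such a skeleton. The remaining randomness is independent of it. Since $D_t\le8N/\theta$, no test stops once $\theta\ge3N$. So there are $O(\ln q)$ stages, and the cap is not reached. Also, (6) gives $D_\tau\le1$, because $(1-\kappa)^{-d}\le e$. Hence $D_t\le5$ at the start of every batch.

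*Step 1: the minimizer stays in $\mathcal C'$.* Let $\bar u_t$ minimize $F_t$ on $\mathcal C'$. At the start of a batch, strong convexity and the bound on Gibbs means give
$$\|\bar u_t-\bar u_\tau\|\le\mathbb E_{\mu_t}\|x-\bar u_t\|+e^5\,\mathbb E_\omega\|x-\bar u_\tau\|\le C\sqrt{d\theta/N}.$$
Within a batch, $\bar u_t$ moves by at most $B/N\le\sqrt{\theta/N}$. Over a whole stage it therefore moves by at most $CK\sqrt{d\theta/N}<r/2$. The ball constraint is never active, so $\bar u_t=u_t$.

Let $\Phi_t$ be $-\theta$ times the logarithm of the average of $e^{-F_t/\theta}$ over $\mathcal C'$. By (6) with $s=\theta/(\theta+4N)$,
$$F_t^*\le\Phi_t\le F_t^*+\theta\big(1+d\ln(1+4N/\theta)\big)\le F_t^*+\theta q^2.\tag{8}$$

*Step 2: the cost of $v$.* We have $s_t=\ln(\mu_t/\omega)+c_t$ for a constant $c_t$. Because $\mu_t/\omega\le e^5$, a sample from $\omega$ satisfies $\mu_t/\omega\ge1/e$ with probability at least $(1-1/e)e^{-5}$. So, except with probability $e^{-\Omega(\sqrt q)}$, all tree errors at time $t$ are at most one and $M-c_t\in[-2,6]$.

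Condition on such tree errors and on $v_{n+1},\dots,v_{2n}$. The acceptance probability of $v_i$ is then not truncated. It equals $\gamma_i\mu_t(v_i)/\omega(v_i)$ for a constant $\gamma_i\ge e^{-15}$. Thus the first accepted point has law $\mu_t$, and no point is accepted with probability $e^{-\Omega(q)}$.

The law of $v$ is therefore within $q^{-61}$ of $\mu_t$ in total variation. We may replace it by $\mu_t$ at a total cost of $2/(\epsilon q)$. By (7), the expected cost of $v$ in the batch is then
$$\mathbb E_{\mu_t}(F_{t'}-F_t)\le\Phi_{t'}-\Phi_t+\frac{(t'-t)^2}{2t}.\tag{9}$$

*Step 3: the cost of $y$.* Consider a phase $(\tau,t]$, cut at $b$ if necessary. Let $u$ attain the maximum in $D_t$, and write $\tilde F=F_\tau-F_\tau^*$. By (6),
$$\theta D_t\le\Phi_t-\Phi_\tau-(F_t-F_\tau)(u)-\kappa\tilde F(u)+\theta.$$
The initial point $y\sim\omega$ satisfies
$$\frac{\mathbb E\|u-y\|^2}{2\eta}\le\kappa\big(\tilde F(u)+\mathbb E_\omega\tilde F\big)\le\kappa\tilde F(u)+\theta.$$
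The point $u$ is fixed by the skeleton. So the usual bound for projected gradient descent with centered noise shows that the expected cost of $y$ in the phase is at most
$$\Phi_t-\Phi_\tau+\theta(2-D_t)+\frac\eta2\sum_{\text{batches}}\big(B^2+\mathbb E\|\xi\|^2\big).\tag{10}$$
We have $\eta\le2q/N$ and $B^2+\mathbb E\|\xi\|^2\le8q^4/\epsilon^2$, and there are at most $2\epsilon qN$ batches. Over the epoch, the last terms of (10) sum to at most $16q^6/\epsilon$. After multiplication by $p$, this is $16/(\epsilon q)$.

*Step 4: summation.* By convexity, we may combine (9) and (10) with weights $1-p$ and $p$. The batch terms are handled by (2). By (8), the increments of $\Phi$ in a stage sum to at most the increment of $F^*$ plus $\theta q^2$.

A stage other than the last has $K$ phases with $D_t\ge3$. Its remaining contribution is at most $\theta q^2-pK\theta\le-4\theta q^2$. In the last stage only the final phase can have $D_t<3$, and $D_t\ge0$ always. That stage contributes at most $2\theta q^2$.

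If there is a preceding stage, it has half the temperature and cancels this amount. Otherwise $2\theta q^2=2/(\epsilon q)$. ∎

### 3.4 Proof of the Upper Bounds in Theorem 1

Theorem 2 gives the adaptive bound. It also gives the oblivious bound when $T/\nu\le\Gamma$. It remains to achieve regret $\frac12\ln T+O(\nu\ln(1+\Gamma))$.

Run PBGD with parameters $(\epsilon/2,\delta/2)$ until time $N_0$, and continue as follows.

*Case $\Gamma<d$.* Use RIGD with $\rho=c\epsilon^2/\ln(1/\delta)$, so that $n=\nu\sqrt{\Gamma/c}$. Set $N_0=\lceil n(n/\nu)^{10}\rceil$. Then $q$ starts at $(n/\nu)^2$ or more and grows geometrically. For small $c$, Theorem 3 and (P3) show that all epochs together are $(\epsilon/2,\delta/2)$-private. By Theorem 4, each overhead is $O(n/\sqrt q)$, so their sum is $O(\nu)$.

*Case $\Gamma=d$.* Use PGS with $N_0=\lceil(C_0d)^{60}/\epsilon\rceil$. Again $q$ grows geometrically. For large $C_0$, the privacy costs sum to at most $\epsilon/2$ by Theorem 5. The overheads sum to $O(1/\epsilon)$ by Theorem 6.

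In both cases $\ln(1+N_0/\nu)=O(\ln(1+\Gamma))$. Adding Theorem 2 and the inequalities (1) completes the proof. ∎

## 4 Lower Bounds

Our instances are $1$-strongly convex and $O(1)$-Lipschitz, which suffices by scaling. The adversaries are random, so some deterministic adversary does at least as well.

### 4.1 A Correlation Bound

The next lemma is a fingerprinting argument with repeated samples, in the manner of [SU16].

**Lemma 2.** Let $1\le B\le10^{-4}\nu$ be an integer. There are random vectors $p,w_1,\dots,w_B$ in the unit ball, with $\mathbb E\|p\|^2=1/3$ and $\mathbb E[w_t\mid p]=p$, such that every $(\epsilon,\delta)$-private mechanism $M(w_1,\dots,w_B)$ with values in the unit ball satisfies
$$\mathbb E\langle M,p\rangle\le\tfrac1{40},\qquad \mathbb E\langle M,w_t\rangle\le\tfrac1{20}\quad\text{for all }t.$$

*Proof.* Put $\ell=\min\{d,\ln(1/\delta)\}$, $k=\min\{B,\lceil\ell/(4\epsilon)\rceil\}$ and $s=\lceil B/k\rceil\le2B/k$. Draw $p$ uniformly from $[-d^{-1/2},d^{-1/2}]^d$. Given $p$, draw independent $\bar w_1,\dots,\bar w_s\in\{\pm d^{-1/2}\}^d$ with independent coordinates and mean $p$. Form $w_1,\dots,w_B$ by repeating each of them at most $k$ times.

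Laplace's rule of succession gives $\mathbb E[p\mid\bar w]=\sum_i\bar w_i/(s+2)$. Hence, with $X_i=\langle M,\bar w_i-p\rangle$,
$$2\,\mathbb E\langle M,p\rangle=\sum_i\mathbb EX_i.\tag{11}$$

Let $P$ be the law of $X_i$. Let $Q$ be its law when $M$ is run with a fresh copy of $\bar w_i$ in place of $\bar w_i$. Hoeffding's lemma gives $\int e^{\lambda x}dQ\le e^{\lambda^2/(2d)}$. By (P1), the measure $P_0=\min\{P,e^{k\epsilon}Q\}$ has mass $a\ge1-k\delta^{3/4}$.

Apply Jensen's inequality to $P_0/a$ and optimize $\lambda$. This gives
$$\int x\,dP_0\le a\sqrt{2\big(k\epsilon+\ln(1/a)\big)/d}\le2\sqrt{k\epsilon/d},$$
where we used $a^2\ln(1/a)\le1-a$ and $\delta^{3/4}\le\epsilon$. Since $|X_i|\le2$, we obtain
$$\mathbb EX_i\le\beta:=2\sqrt{k\epsilon/d}+2k\delta^{3/4}.$$

Now $B\beta/k=2B\sqrt{\epsilon/(kd)}+2B\delta^{3/4}$. The first term is at most $0.02$ if $k=B$, and at most $4\cdot10^{-4}$ otherwise. The second is at most $2\cdot10^{-4}\sqrt\ell\,e^{-\ell/4}\le2\cdot10^{-4}$, because $\sqrt\delta\le\epsilon/\sqrt d$. So $\beta\le B\beta/k\le1/40$. The first claim follows from (11), and the second follows by adding $\mathbb EX_i$. ∎

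**Lemma 3.** For $L=\alpha=1$, we have $\mathcal R^*_{\rm obl}\ge c(\ln(1+T)+\min\{T,\nu\})$. Moreover, $\liminf_{T\to\infty}\mathcal R^*_{\rm obl}/\ln T\ge\frac12$.

*Proof.* The logarithmic bound is classical and does not use privacy. On the segment $[-r,r]$, take the $(1+r)$-Lipschitz costs $f_t(x)=\frac12(x-z_t)^2$. The $z_t$ are independent signs with mean $p$, and $p$ has density $r^{-1}\cos^2(\pi p/(2r))$ on $[-r,r]$. The van Trees inequality [GL95] gives
$$\mathbb E[f_t(x_t)-f_t(p)]=\tfrac12\mathbb E(x_t-p)^2\ge\tfrac12\Big(\frac{t-1}{1-r^2}+\frac{\pi^2}{r^2}\Big)^{-1}.$$
Sum over $t$. Taking $r=1/2$ gives $c\ln(1+T)$, and letting $r\to0$ after $T\to\infty$ gives the coefficient $\frac12$.

For the other term we may assume $\nu\ge10^4$. Apply Lemma 2 with $B=\min\{T,\lfloor10^{-4}\nu\rfloor\}$. On the unit ball, use the cost $\frac12\|x-w_t\|^2$ for $t\le B$ and $\frac12\|x-p\|^2$ afterwards. Against the comparator $p$, each of the first $B$ rounds has expected regret at least $\frac12\mathbb E\|p\|^2-\mathbb E\langle x_t,w_t\rangle\ge\frac16-\frac1{20}$. Later rounds have non-negative regret. ∎

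### 4.2 Adaptive Adversaries

The adversary moves the minimizer in a hidden direction. In each round it removes the part of that move from which the learner would profit.

**Theorem 7.** For $L=\alpha=1$, we have $\mathcal R^*_{\rm ad}\ge c\,\nu\ln(1+T/\nu)$.

*Proof.* Put $B=\lfloor10^{-4}\nu\rfloor$. By Lemma 3, we may assume that $B\ge1$ and that $J=\lfloor T/B\rfloor$ exceeds a large constant. Let $j_0=\lceil\ln J\rceil$ and $A=Bj_0$.

Use costs $\frac12\|x-z_t\|^2$ on the ball of radius $2$. Then $u_t$ is the mean of $z_1,\dots,z_t$, and we set $u_0=0$. Block $j\le J$ consists of the $B$ rounds ending at $b=jB$. Let $u$ be the mean at its start. The block is *active* if $j>2j_0$ and $\|u\|\le1$. In all rounds outside active blocks, $z_t$ is the current mean.

For each block, draw fresh $p,(w_t)$ from Lemma 2. In an active block, let $e_t$ be the unit vector along $x_t-u+\frac Abu$, or zero if this vector vanishes. Set
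$$v_t=w_t-\langle w_t,e_t\rangle_+e_t,\qquad z_t=u+v_t,\qquad V=\sum_tv_t.$$
Then $\|v_t\|\le1$ and $\langle v_t,e_t\rangle\le0$. In particular $\|z_t\|\le2$.

During the block, the mean changes by $V/b$ and the regret changes by
$$\sum_t\Big(\tfrac12\|x_t-u\|^2-\langle x_t-u,v_t\rangle\Big)+\frac{\|V\|^2}{2b}.$$
So the potential $\Psi_t=\mathcal R(t)-\frac A2\|u_t\|^2$ increases by at least
$$-\sum_t\Big\langle x_t-u+\frac Abu,\,v_t\Big\rangle+\frac{\|V\|^2}{2b}\Big(1-\frac Ab\Big)\ge\frac{\|V\|^2}{4b}.\tag{12}$$
Other rounds do not decrease $\Psi$, so $\Psi_T\ge0$ always.

Suppose some block $j>2j_0$ is active with probability below $1/2$. Then $\|u_T\|>1$ with probability at least $1/2$, and $\mathbb E\mathcal R(T)\ge A/4$. This proves the theorem in that case.

Otherwise fix $j>2j_0$, and let $I$ indicate that block $j$ is active. Fix the adversary's draws for earlier blocks. The map $\phi_t$ for a round of block $j$ then depends on the current draws only through $w_t$. Also, $Ie_t$ is a function of $x_1,\dots,x_t$. Hence $Ie_t$ is a private function of the current draws, and Lemma 2 applies to it.

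We have
$$\langle v_t,p\rangle\ge\langle w_t,p\rangle-\langle e_t,p\rangle_+\ge\langle w_t,p\rangle-\tfrac12\|p\|-\tfrac12\langle e_t,p\rangle.$$
Since $I$ is independent of the current draws,
$$\mathbb E[I\langle v_t,p\rangle]\ge\frac12\Big(\frac13-\frac1{2\sqrt3}\Big)-\frac1{80}>\frac1{200}.$$
Thus $\mathbb E[I\|V\|^2]\ge(B/200)^2$. Summing (12) over $2j_0<j\le J$ gives $\mathbb E\mathcal R(T)\ge cB\ln J$. ∎

### 4.3 Oblivious Adversaries and Small $\delta$

An oblivious adversary cannot react to the learner. Instead, it moves the minimizer inside a hidden subspace and penalizes distance from that subspace. We show that following the minimizer would reveal more about the subspace than privacy allows.

Write $\operatorname{vol}(y_1,\dots,y_s)=\|y_1\wedge\dots\wedge y_s\|$ for the volume of a parallelepiped.

**Lemma 4.** Let $V$ be a uniformly random subspace of dimension $J\le d/8$, and let $P$ project onto $V^\perp$. Let $y_1,\dots,y_s$ be fixed and linearly independent, with $1\le s\le k\le J$. For $0<\zeta\le1/4$,
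$$\Pr\big[\operatorname{vol}(Py_1,\dots,Py_s)\le(2\zeta)^k\operatorname{vol}(y_1,\dots,y_s)\big]\le(8\zeta^2)^{kd/8}.$$

*Proof.* The ratio $R$ of the two volumes depends on the $y_i$ only through their span. By rotation invariance, we may fix $V$ and take the $y_i$ to be independent standard Gaussians. Their volume is then independent of their span.

The squared volume of $s$ standard Gaussians in $\mathbb R^D$ is a product of independent variables $\chi^2_{D-i}$, for $0\le i<s$. Also, $\mathbb E(\chi^2_D)^{-\lambda}=\prod_{l=1}^\lambda(D-2l)^{-1}$ for integers $\lambda<D/2$. With $\lambda=\lfloor d/4\rfloor\ge d/8$, this gives
$$\mathbb ER^{-2\lambda}=\prod_{i=0}^{s-1}\prod_{l=1}^\lambda\frac{d-i-2l}{d-J-i-2l}\le2^{\lambda k}.$$
Apply Markov's inequality. ∎

**Theorem 8.** For $L=\alpha=1$, we have $\mathcal R^*_{\rm obl}\ge c\,\nu\ln(1+\min\{T/\nu,\Gamma\})$.

*Proof.* By Lemma 3, we may assume $\min\{T/\nu,\Gamma\}\ge2^{11}$. Then $\nu=d/\epsilon$. Let $B=\lfloor d/\epsilon\rfloor$, and let $J\ge2^8$ be the largest power of two not exceeding $\frac18\min\{T/\nu,\Gamma\}$. Thus
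$$JB\le T,\qquad J\le d/8,\qquad \delta\le e^{-8Jd}.$$
Fix an absolute constant $\zeta>0$ with $2e^4(8\zeta^2)^{1/64}\le1/100$, and put $\gamma=\zeta/32$.

*The costs.* Draw a uniformly random orthonormal frame $v_1,\dots,v_J$. Set
$$z_j=\sum_{i\le j}\frac\gamma iv_i,\qquad V_j=\operatorname{span}(v_{j+1},\dots,v_J).$$
The domain is the unit ball. In the $j$th block of $B$ rounds, the cost is
$$\operatorname{dist}(x,z_j+V_j)+\tfrac12\|x-z_j\|^2.$$
The cost of block $J$ is repeated in any remaining rounds. The comparator $z_J$ lies in every $z_j+V_j$, so its total cost is at most $\frac12B\gamma^2(1+\ln J)$.

Let $\bar x_j$ be the learner's average point in block $j$, and let $e_j=\operatorname{dist}(\bar x_j,z_j+V_j)$. By convexity, the learner pays at least $B\sum_je_j$. We claim that for every $m\in\{8,16,\dots,J/4\}$,
$$\mathbb E\sum_{j=2m+1}^{4m}e_j\ge\frac{\zeta\gamma}{16}.\tag{13}$$
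These ranges of $j$ are disjoint. The claim therefore gives expected regret at least
$$B\gamma\Big[\frac\zeta{16}(\log_2J-4)-\frac\gamma2(1+\ln J)\Big]\ge\frac{B\gamma\zeta}{64}\log_2J,$$
which proves the theorem. Suppose, for a contradiction, that (13) fails for some $m$.

*Many indices are good.* Put $\Delta=\gamma/(4m)$ and $k=m/8$. Call an even $j\in(2m,4m]$ *good* if
$$\langle\bar x_{j-1},v_j\rangle\le0\quad\text{and}\quad e_{j-1}+e_j\le\zeta\Delta.$$
Reversing the sign of $v_j$ changes no cost before block $j$. So the first condition has probability at least $1/2$. By Markov's inequality, the second fails for at most $m/4$ indices in expectation. The expected number of good indices is thus at least $m/4$, out of $m$. With probability at least $1/8$, there are at least $k$ of them.

*Good indices expose the subspace.* Let $y_j=\bar x_j-\bar x_{j-1}$. Project $\bar x_j$ onto $z_j+V_j$ and $\bar x_{j-1}$ onto $z_{j-1}+V_{j-1}$, and let $b_j$ be the difference of the projections. For good $j$ we then have $y_j=b_j+r_j$, where
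$$b_j\in V_{j-1},\qquad \langle b_j,v_j\rangle=\frac\gamma j-\langle\bar x_{j-1},v_j\rangle\ge\Delta,\qquad \|r_j\|\le\zeta\Delta.$$
For any $k$ good indices, the matrix $(\langle b_j,v_i\rangle)$ is triangular. So these $b_j$ span volume at least $\Delta^k$.

Expand $\bigwedge_j(y_j-r_j)$ into $2^k$ terms. By the triangle inequality, some subset $S$ of these indices satisfies
$$\operatorname{vol}(y_j:j\in S)\,(\zeta\Delta)^{k-|S|}\ge(\Delta/2)^k.$$
The set $S$ is non-empty because $2\zeta<1$. Let $P$ project onto $V_0^\perp$. Since $Py_j=Pr_j$, we have $\operatorname{vol}(Py_j:j\in S)\le(\zeta\Delta)^{|S|}$. Hence
$$\operatorname{vol}(y_j:j\in S)>0,\qquad \operatorname{vol}(Py_j:j\in S)\le(2\zeta)^k\operatorname{vol}(y_j:j\in S).\tag{14}$$
Let $\mathcal E$ be the event that (14) holds for some non-empty set $S$ of at most $k$ even indices in $(2m,4m]$. We have shown $\Pr[\mathcal E]\ge1/8$.

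*Privacy forbids this.* For a fixed frame, $\mathcal E$ depends only on the first $4mB$ outputs. Replace the first $4mB$ costs by $\frac12\|x\|^2$. Those outputs become independent of the frame. By Lemma 4 and a union bound, $\mathcal E$ then has probability at most $2^m(8\zeta^2)^{md/64}$.

Apply (P1) for each frame and average. Using $4mB\epsilon\le4md\le Jd$ and $\delta/\epsilon\le\sqrt\delta$, we get
$$\Pr[\mathcal E]\le e^{4md}\Big(2^m(8\zeta^2)^{md/64}+\frac\delta\epsilon\Big)\le100^{-md}+e^{-3Jd}<\frac18.$$
This contradiction proves (13). ∎

Lemma 3 and Theorems 7 and 8 give all the lower bounds in Theorem 1.

## 5 Discussion

Since $\ln(1+x)\le\sqrt x$ and $\nu\le d/\epsilon$, even our adaptive rate is $O(\sqrt{dT/\epsilon})$. It is therefore never of larger order than the bound stated in [JKT12].

Theorem 1 concerns expected regret, and we have not optimized constants. RIGD uses polynomially many exact proximal steps. PGS uses exact sampling and integration, and its constants are very large. It serves to identify the minimax rate, and we do not claim that it is practical.

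The privacy of RIGD and PGS is proved for fixed cost sequences. Theorem 7 assumes privacy against adaptive adversaries, and its adversary sees the current point.

## 6 Conclusions

We determined, up to absolute constants, the minimax regret of private online learning with Lipschitz, strongly convex costs. An adaptive adversary can charge the price of privacy in every doubling of the horizon. An oblivious adversary can charge it in only $\Theta(\ln(1+\Gamma))$ doublings.

Three questions remain. Can the oblivious rates be attained with one subgradient per round? What is the rate against an adversary that sees only the earlier points? What is the optimal dependence on the failure probability in a high-probability bound?

## References

- [A+26] H. Asi, V. Feldman, S. Kale, T. Koren, M. Singhal, K. Talwar. A few experts suffice: Near-optimal (private) online learning with limited subscriptions. arXiv:2612.28113, 2026.
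- [ABRT08] J. Abernethy, P. Bartlett, A. Rakhlin, A. Tewari. Optimal strategies and minimax lower bounds for online convex games. COLT 2008.
- [AFKT23] H. Asi, V. Feldman, T. Koren, K. Talwar. Private online prediction from experts: Separations and faster rates. COLT 2023.
- [AKLT24] H. Asi, T. Koren, D. Liu, K. Talwar. Private online learning via lazy algorithms. arXiv:2406.03620, 2024.
- [AKST23] N. Agarwal, S. Kale, K. Singh, A. Thakurta. Improved differentially private and lazy online convex optimization. arXiv:2312.11534, 2023.
- [AS17] N. Agarwal, K. Singh. The price of differential privacy for online learning. ICML 2017.
- [BL00] S. Bobkov, M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. GAFA, 2000.
- [BS16] M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC 2016.
- [BST14] R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. FOCS 2014.
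- [BUV14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
- [CSS11] T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC, 2011.
- [DMM19] A. Durmus, S. Majewski, B. Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. JMLR, 2019. arXiv:1802.09188.
- [DNPR10] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.
- [DR14] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
- [FMTT18] V. Feldman, I. Mironov, K. Talwar, A. Thakurta. Privacy amplification by iteration. FOCS 2018.
- [GL95] R. Gill, B. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. Bernoulli, 1995.
- [HAK07] E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.
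- [HT10] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.
- [JKT12] P. Jain, P. Kothari, A. Thakurta. Differentially private online learning. COLT 2012. arXiv:1109.0105.
- [JRSS23] P. Jain, S. Raskhodnikova, S. Sivakumar, A. Smith. The price of differential privacy under continual observation. ICML 2023.
- [K+21] P. Kairouz, B. McMahan, S. Song, O. Thakkar, A. Thakurta, Z. Xu. Practical and private (deep) learning without sampling or shuffling. ICML 2021.
- [KB10] B. Kulis, P. Bartlett. Implicit online learning. ICML 2010.
- [SCS13] S. Song, K. Chaudhuri, A. Sarwate. Stochastic gradient descent with differentially private updates. GlobalSIP 2013.
- [ST13] A. Smith, A. Thakurta. (Nearly) optimal algorithms for private online learning in full-information and bandit settings. NIPS 2013.
- [SU16] T. Steinke, J. Ullman. Between pure and approximate differential privacy. Journal of Privacy and Confidentiality, 2016.
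- [Tal96] M. Talagrand. Transportation cost for Gaussian and other product measures. GAFA, 1996.
- [TW00] E. Takimoto, M. Warmuth. The minimax strategy for Gaussian density estimation. COLT 2000.
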